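\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm, cite}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Pm}{{\rm P}_{{\rm Miss},\kappa}}
\newcommand{\PmI}{{\rm P}_{\rm Miss,I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Coverage Shapes for Which Spatially Correlated Content Caching Beats Independent Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the advantage of Mat\'ern hard-core placement (HCP) over independent placement depends on the shape of a receiver's coverage. The caches form a Poisson point process in $\R^d$, links succeed independently, and the two strategies use the same caching probabilities, so that they use the same storage on average. We prove that HCP is strictly better whenever the link success probability is a quasi-concave function of position. This includes all convex coverage regions and all isotropic fading models with monotone path loss. For such coverage, HCP divides the miss probability by at least $e^{\Delta/10}$, where $\Delta$ is the mean number of pairs of reachable copies that independent placement puts within one exclusion radius of each other. At a fixed caching probability, this exponent is correct up to a constant factor. On the line, HCP is at least as good as independent placement for every coverage. For $d\geq2$ and caching probability at most $0.43$, there are non-convex regions on which its miss probability is larger by an arbitrary factor. A soft-core rule with a positive definite contention function, such as a Gaussian, removes this defect: it achieves the corresponding gain $e^{\Delta/10}$ for every coverage in every dimension. The gains follow from a non-asymptotic upper bound on the generating functional of these Mat\'ern type II processes.
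\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In a device-to-device (D2D) caching network, two nearby copies of a file serve almost the same receivers. Malak, Al-Shalash and Andrews \cite{Malak2018} proposed to avoid this waste by \emph{hard-core placement} (HCP). Each node draws a random mark, and it stores the file if no node within an exclusion radius has a lower mark. The nodes that store the file form a Mat\'ern type II process \cite{Matern1986}. The benchmark is independent placement with the same caching probability \cite{Blaszczyszyn2015}.

The comparison in \cite{Malak2018} assumes that a receiver reaches exactly the nodes in a disc. In practice, fading, directional antennas and obstacles change the coverage, and the caches are filled before these are known. This leads to the question of the present paper: \emph{for which coverage shapes does HCP beat independent placement, and by how much?}

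\subsection{Related Work and Motivation}

The miss probability of HCP is a void probability of the Mat\'ern process or, under fading, a value of its probability generating functional. For discs that can hold several copies, it is usually approximated. The void probability of a Poisson point process (PPP) of equal density is used as an approximation in \cite{Ibrahim2013}. A finer approximation is developed in \cite{AlHourani2016} and applied to soft-core caching in \cite{Malak2019}. Placement with random exclusion radii is studied further in \cite{Malak2021}.

For a disc larger than the exclusion ball, \cite[Prop.~4]{Malak2018} states that the Poisson value is an upper bound. The argument rests on negative dependence of the placement. However, two nodes whose distance is between one and two exclusion radii are \emph{positively} correlated (Prop.~\ref{pair} below), so that argument is incomplete. It also makes no use of the shape of the region, and we show that its conclusion is false for some shapes. For discs the statement is true, and it is a special case of our Theorem~\ref{convex}. We know of no earlier proof.

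Void probabilities are compared with those of a PPP in \cite{BY2014}. Negatively associated and determinantal processes have smaller void probabilities than a PPP, but the Mat\'ern process belongs to neither class. Generating functionals of locally stable Gibbs processes are bounded in \cite{Stucki2014}, and the mean interference in Mat\'ern networks is compared with its Poisson counterpart in \cite{Haenggi2011}.

The closest work in method is that of Nguyen and Baccelli \cite{Nguyen2012}. They read the marks as arrival times, and derive evolution equations, series representations and bounds for the generating functionals of Mat\'ern-type models. We use their contention model and an evolution equation of the same kind. The new ingredient is an explicit supersolution of that equation. The resulting bound resembles Janson's inequality \cite{Janson1990}, with a Poisson exponent and a pair correction, but here the correction can improve on the Poisson value.

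\subsection{Contributions and A High Level Summary}

As in \cite{Malak2018}, we consider the noise-limited regime and impose the storage constraint on average. The model is given in Sect.~\ref{model}.

{\bf A bound on the generating functional.} In Sect.~\ref{general} we bound the miss probability for every coverage function, density and dimension. The bound holds for hard-core and for positive definite contention. It credits the exclusion between close nodes and charges for the positive correlation between nodes that share competitors.

{\bf The role of the coverage shape.} In Sect.~\ref{hard} we show that the credit exceeds the charge for all quasi-concave coverage functions. At a fixed caching probability, this determines the logarithmic gain of HCP up to a constant factor, uniformly in the size and shape of such coverage. Without an assumption on the shape, HCP never loses on the line, but it can lose by an arbitrary factor in every higher dimension.

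{\bf A placement that gains for every shape.} In Sect.~\ref{soft} we show that soft-core placement with a positive definite contention function beats independent placement for every coverage function. The consequences for the cache hit probability are drawn in Sect.~\ref{comparison}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{System Model and Problem Formulation}
\label{model}

The caches form a PPP $\Phi$ of density $\lambda_t$ in $\R^d$, $d\geq1$, and the typical receiver is at the origin. A \emph{coverage function} is an integrable function $f:\R^d\to[0,1]$. A node at $x$ is \emph{reachable} with probability $f(x)$, independently of the other nodes and of the placement. The Boolean model of \cite{Malak2018} is the case in which $f$ is the indicator of a disc.

\subsection{Repulsive Content Placement Design}

We describe the placement of one file. A \emph{contention function} is an even measurable function $\kappa:\R^d\to[0,1]$ with $v=\int\kappa\in(0,\infty)$. Each pair of nodes $x,y$ contends with probability $\kappa(x-y)$, independently of all other pairs. Each node has an independent uniform mark. The set $\Phi_\kappa$ of nodes that store the file consists of those whose mark is lower than the marks of all their contenders \cite{Nguyen2012,Teichmann2013}.

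\begin{defi}
The contention function is {\bf hard-core} if $\kappa(w)=1\{|w|\leq r\}$ for an exclusion radius $r>0$. It is {\bf positive definite} if it is continuous and its Fourier transform is nonnegative.
\end{defi}

The hard-core case is HCP. A node has $T=\lambda_t v$ contenders on average. The caching probability and the density of copies are
\begin{align}
\label{density}
p_c=\frac{1-e^{-T}}{T},\qquad \lambda_c=\lambda_tp_c=\frac{1-e^{-T}}{v}.
\end{align}
Every $p_c\in(0,1)$ is obtained by dilating $\kappa$.

\subsection{Cache Miss Probability}

A miss occurs if no reachable node stores the file. For $\Phi_\kappa$, and for independent placement with the same $p_c$, the miss probabilities are
\begin{align}
\Pm(f)=\E\Big[\prod_{x\in\Phi_\kappa}(1-f(x))\Big],\qquad \PmI(f)=\exp\Big(-\lambda_c\int f\Big).
\end{align}
We study the \emph{gain}
\begin{align}
\Gamma(f)=\log\frac{\PmI(f)}{\Pm(f)},
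\end{align}
which is positive exactly when the correlated placement is better.

The \emph{overlap function} is $a(w)=v^{-1}\int\kappa(z)\kappa(z-w)\dd z$. For HCP, it is the fraction of an exclusion ball that is covered by its translate by $w$. Define
\begin{align}
\Delta(f)&=\frac{\lambda_c^2}{2}\iint f(x)f(y)\kappa(x-y)\dd x\dd y,\\
\Delta_2(f)&=\frac{\lambda_c^2}{2}\iint f(x)f(y)a(x-y)\dd x\dd y.
\end{align}
Thus $\Delta(f)$ is the mean number of contending pairs of reachable copies under independent placement. Hard-core and positive definite functions are positive near the origin, so for them $\Delta(f)>0$ whenever $\int f>0$. Table~\ref{notation} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{l|c}
{\bf Quantity} & {\bf Symbol}\\ \hline
Density of nodes; density of copies; caching probability & $\lambda_t$; $\lambda_c$; $p_c$\\
Contention function; its integral; overlap function & $\kappa$; $v$; $a$\\
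Exclusion radius; mean number of contenders & $r$; $T=\lambda_tv$\\
Coverage function & $f$\\
Miss probabilities; gain & $\Pm$, $\PmI$; $\Gamma$\\
Pair terms with kernels $\kappa$ and $a$ & $\Delta$, $\Delta_2$\\ \hline
\end{tabular}
\caption{Notation.}
\label{notation}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounds on the Cache Miss Probability}
\label{general}

We first recall the second-order product density \cite{Matern1986,Teichmann2013}, in a form that shows why negative dependence is not available.

\begin{prop}\label{pair}
{\bf Pair correlation.} Let $\tau_1,\tau_2$ be independent with density proportional to $e^{-t}$ on $[0,T]$. The second-order product density of $\Phi_\kappa$ is
\begin{align}
\label{rho2}
\rho^{(2)}(w)=\lambda_c^2\,(1-\kappa(w))\,\E\big[e^{a(w)\min(\tau_1,\tau_2)}\big].
\end{align}
For HCP, it follows that $\rho^{(2)}(w)>\lambda_c^2$ when $r<|w|<2r$.
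\end{prop}
\begin{proof}
See Appendix~\ref{app-pair}.
\end{proof}

Contention keeps close nodes from storing the file together, while shared competitors make more distant nodes succeed together. Our main result controls the miss probability through these two effects alone, with no higher-order error term.

\begin{theo}\label{main}
{\bf Generating functional bound.} Let $\kappa$ be hard-core or positive definite. For every $d\geq1$, every $\lambda_t>0$ and every coverage function $f$,
\begin{align}
\label{mainbound}
\Pm(f)\leq\exp\Big(-\lambda_c\int f-\Delta(f)+\frac{9}{10}\Delta_2(f)\Big).
\end{align}
\end{theo}
\begin{proof}
See Appendix~\ref{app-main}.
\end{proof}

The proof reveals the nodes in order of increasing mark. A node at $z$ removes its contenders from the competition, which replaces $f$ by $f(x)(1-\kappa(x-z))$. This operation destroys convexity. Even for a disc, the proof therefore needs a bound that holds for all $f$, and the shape is used only at the end.

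The next proposition limits both the gain and the loss.

\begin{prop}\label{limits}
{\bf Limits on the gain and the loss.} For every contention function and every coverage function,
\begin{align}
\Gamma(f)\leq(1+2T)\,\Delta(f)\qquad\text{and}\qquad \Pm(f)\leq 2^{-\lambda_c\int f}.
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{app-limits}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hard-Core Content Placement Design}
\label{hard}

\subsection{Quasi-Concave Coverage}

\begin{defi}
A coverage function is {\bf quasi-concave} if $\{x:f(x)>s\}$ is convex for every $s>0$.
\end{defi}

The indicator of a bounded convex set is quasi-concave. So is every coverage function that is a nonincreasing function of $|x|$, as happens under identically distributed fading and monotone path loss. The property is kept when $f$ is multiplied by the indicator of a convex antenna sector.

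\begin{theo}\label{convex}
{\bf The gain of HCP.} Let $\kappa$ be hard-core and let $f$ be a quasi-concave coverage function. For all $d\geq1$ and $\lambda_t,r>0$,
\begin{align}
\label{twosided}
\frac{1}{10}\,\Delta(f)\leq\Gamma(f)\leq(1+2T)\,\Delta(f).
\end{align}
\end{theo}
\begin{proof}
See Appendix~\ref{app-convex}.
\end{proof}

By (\ref{density}), $T<1/p_c$. Hence the ratio of the two bounds is controlled by the caching probability alone.

\begin{ex}
{\bf A disc of radius $R$ in the plane.} The disc and its translate by $w$ overlap in an area of at least $\pi R^2-2R|w|$. Integrating over $|w|\leq r$ and applying Theorem~\ref{convex} gives
\begin{align}
\label{disc}
\Pm\leq\exp\Big(-\lambda_c\pi R^2\Big[1+\frac{1-e^{-T}}{20}\Big(1-\frac{4r}{3\pi R}\Big)_+\Big]\Big),
\end{align}
where $y_+=\max(y,0)$. Replacing the square bracket by $1$ gives the bound stated in \cite[Prop.~4]{Malak2018}. Inequality (\ref{disc}) shows in addition that the ratio of the two miss probabilities decays exponentially in the area of the disc.
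\end{ex}

\subsection{Arbitrary Coverage}

We now drop the assumption on the shape. The answer then depends on the dimension.

\begin{theo}\label{arbitrary}
{\bf HCP with arbitrary coverage.} Let $\kappa$ be hard-core.
\begin{enumerate}
\item[(i)] If $d=1$, then $\Gamma(f)\geq0$ for every $T>0$ and every coverage function $f$.
\item[(ii)] If $d\geq2$ and $T\geq2$, then $\inf_A\Gamma(1_A)=-\infty$, where $A$ ranges over finite unions of balls.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix~\ref{app-arbitrary}.
\end{proof}

The condition $T\geq2$ holds whenever $p_c\leq0.43$. The regions in (ii) consist of small patches on a dense lattice whose spacing is slightly above $r$. The hard core acts only within a patch, and each patch is positively correlated with its neighbors. These regions are not meant as a channel model. They show that any proof of a gain for HCP in the plane must use the geometry of the coverage. Even on these regions, Prop.~\ref{limits} shows that HCP keeps a fraction $\log2$ of the miss exponent of independent placement.

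%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Soft-Core Content Placement Design}
\label{soft}

Soft-core placement was suggested in \cite{Malak2018} and developed in \cite{Malak2019,Malak2021}. Theorem~\ref{main} indicates how to choose the soft core. The term $\Delta_2$ can exceed $\Delta$ only if the Fourier transform of $\kappa$ takes negative values, as it does for a ball.

\begin{theo}\label{softcore}
{\bf A gain for every coverage.} Let $\kappa$ be positive definite. Then (\ref{twosided}) holds for all $d\geq1$, all $\lambda_t>0$ and all coverage functions $f$.
\end{theo}
\begin{proof}
We have $0\leq\hat\kappa\leq v$, so $\hat a=\hat\kappa^2/v\leq\hat\kappa$. Plancherel's theorem gives $\Delta_2(f)\leq\Delta(f)$. Now apply Theorem~\ref{main} and Prop.~\ref{limits}.
\end{proof}

\begin{ex}
{\bf Gaussian contention.} Let $\kappa(w)=\exp(-|w|^2/r^2)$. By Theorem~\ref{softcore}, every bounded Borel set of positive volume is less likely to be empty under $\Phi_\kappa$ than under a PPP of equal density. Here $a(w)=2^{-d/2}\exp(-|w|^2/(2r^2))$ decays more slowly than $\kappa(w)$, so (\ref{rho2}) exceeds $\lambda_c^2$ for large $|w|$. This process therefore has sub-Poisson void probabilities in the sense of \cite{BY2014}, although it is not negatively associated.
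\end{ex}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison of Different Content Placement Models}
\label{comparison}

Consider $M$ files with request probabilities $p_r(m)>0$, and caching probabilities $p_c(m)$ that satisfy the average storage constraint $\sum_mp_c(m)\leq N$. A file with $p_c(m)\in(0,1)$ is placed with a contention function $\kappa_m$ that satisfies (\ref{density}), and $\Delta_m$ denotes its value of $\Delta(f)$. The other files are stored nowhere or everywhere, and for them $\Delta_m=0$.

\begin{prop}\label{hit}
{\bf Cache hit probability.} Let $\int f>0$. Suppose that every $\kappa_m$ is positive definite, or that every $\kappa_m$ is hard-core and $f$ is quasi-concave. Then
\begin{align}
{\rm P}_{\rm Hit}\geq1-\sum_{m=1}^Mp_r(m)\,e^{-\mu_m-\Delta_m/10},\qquad \mu_m=\lambda_tp_c(m)\int f.
\end{align}
This is strictly larger than the hit probability of independent placement if some $p_c(m)$ lies in $(0,1)$. Moreover, the number $Z_m$ of reachable copies of file $m$ satisfies
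\begin{align}
\label{tail}
\Prob(Z_m\leq k)\leq e^{-\mu_m}\Big(\frac{e\mu_m}{k}\Big)^k\exp\Big(-\Big(1-\frac{k}{\mu_m}\Big)^2\frac{\Delta_m}{10}\Big),\qquad 0<k<\mu_m.
\end{align}
\end{prop}
\begin{proof}
For the first claim, apply Theorem~\ref{convex} or Theorem~\ref{softcore} to each file. The same theorems applied to $\varepsilon f$ give $\E[(1-\varepsilon)^{Z_m}]\leq\exp(-\varepsilon\mu_m-\varepsilon^2\Delta_m/10)$. Markov's inequality with $\varepsilon=1-k/\mu_m$ gives (\ref{tail}).
\end{proof}

The $p_c(m)$ may be chosen to be optimal for independent placement, as in the HCP-B scheme of \cite{Malak2018}. Under the assumptions of Prop.~\ref{hit}, the correlated placement then beats the best independent placement, unless that placement is deterministic. Inequality (\ref{tail}) improves the Poisson Chernoff bound, and applies when a receiver needs coded fragments from several caches. Table~\ref{summary} summarizes the comparison.

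\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
{\bf Placement} & {\bf Quasi-concave coverage} & {\bf Arbitrary coverage}\\ \hline
Hard-core, $d=1$ & $\Gamma\geq\Delta/10$ & $\Gamma\geq0$\\
Hard-core, $d\geq2$ & $\Gamma\geq\Delta/10$ & $\Gamma$ unbounded below if $T\geq2$\\
Positive definite, $d\geq1$ & $\Gamma\geq\Delta/10$ & $\Gamma\geq\Delta/10$\\ \hline
\end{tabular}
\caption{The gain over independent placement. In all cases $\Gamma\leq(1+2T)\Delta$.}
\label{summary}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

We compared Mat\'ern-type placement with independent placement at equal average storage and with independent links. The results give two design rules.

{\bf Hard cores suit quasi-concave coverage.} For such coverage HCP always gains. At a fixed caching probability, its logarithmic gain is of the order of the number of redundant pairs of copies that it prevents.

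{\bf Positive definite soft cores suit unknown coverage.} They give the same guarantee with no assumption on the shape. A hard core cannot do this when $d\geq2$ and $p_c\leq0.43$.

We have not optimized the constant $1/10$, and we do not claim that quasi-concavity is necessary for a gain. Our results do not cover interference, or the variant of HCP in which a full cache refuses further files.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices

\section{Normalization and Proof of Proposition \ref{pair}}
\label{app-pair}

All statements are invariant under a change of the unit of length, so in the appendices we take $v=1$. We multiply the marks by $T$ and call them arrival times. The marked nodes then form a PPP of unit density on $\R^d\times[0,T]$, and $\lambda_c=\eta_T$, where $\eta_t=1-e^{-t}$.

Write $\ip{g}{h}=\int gh$, $y_\pm=\max(\pm y,0)$, and
\[
Kg=\kappa*g,\qquad \gamma=\tfrac{9}{10},\qquad J=K-\gamma K^2,\qquad g_z(x)=g(x)\kappa(x-z).
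\]
The operator $K$ is symmetric, $K1=1$, and $K^2$ has kernel $a$. Let $\mathcal F$ be the set of coverage functions.

Consider nodes at $0$ and $w$ with arrival times $t_1$ and $t_2$. Both store the file if and only if they do not contend with each other and neither has an earlier contender among the other nodes. Nodes that contend with at least one of the two arrive at rate $2-a(w)$, and nodes that contend with a given one arrive at rate $1$. Hence the probability is
\[
(1-\kappa(w))\exp\big(-t_1-t_2+a(w)\min(t_1,t_2)\big).
\]
Integration over $[0,T]^2$ gives (\ref{rho2}).\hfill$\square$

\section{A Comparison Lemma}
\label{app-comparison}

We use functionals of the form $\Psi(g)=\alpha\int g+\frac\beta2\ip{g}{Jg}$ with $0\leq\beta\leq\alpha\leq1$. For $g\in\mathcal F$, put
\begin{align}
\theta_g(z)=\Psi(g)-\Psi(g-g_z)=\int_0^1\ip{g_z}{\alpha+\beta J(g-sg_z)}\dd s.
\end{align}
Since $|Jh|\leq1$ for $h\in\mathcal F$, we have $0\leq\theta_g\leq2Kg$. Thus $\theta_g$ is bounded and integrable.

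\begin{lem}\label{complemma}
Suppose that for all $f\in\mathcal F$ and $\eta\in(0,1)$,
\begin{align}
\label{super}
(1-\eta)\frac{\partial}{\partial\eta}\Psi(\eta f)+\int\big[(1-f(z))e^{\theta_{\eta f}(z)}-1\big]\dd z\leq0.
\end{align}
Then $\Pm(f)\leq\exp(-\Psi(\eta_Tf))$ for all $f\in\mathcal F$ and $T>0$.
\end{lem}

\begin{proof}
Fix a ball $W$, and consider functions $f\in\mathcal F$ that vanish outside $W$. Let $F_t(f)$ be the miss probability when only the nodes in $W\times[0,t]$ are present.

Condition on the first node arriving at position $z$ and time $s$. This node stores the file, and it is unreachable with probability $1-f(z)$. A later node stores the file if and only if it wins among the later nodes and does not contend with $z$. The contentions with $z$ are independent of everything else, so averaging over them replaces $f$ by $f-f_z$. Therefore
\begin{align}
\label{recursion}
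F_t(f)=e^{-|W|t}+\int_0^te^{-|W|s}\int_W(1-f(z))\,F_{t-s}(f-f_z)\dd z\dd s.
\end{align}

Let $G_t(f)=\exp(-\Psi(\eta_tf))$. The integrand in (\ref{super}) is nonnegative outside $W$, and $\eta_t'=1-\eta_t$. Hence
\[
\frac{\partial}{\partial t}G_t(f)\geq\int_W(1-f(z))\,G_t(f-f_z)\dd z-|W|\,G_t(f).
\]
As $G_0=1$, integration shows that $G$ satisfies (\ref{recursion}) with $\geq$ in place of equality. Let $D\leq1$ be the supremum of $(F_t(f)-G_t(f))_+$ over $t\leq T$ and over the functions considered. Subtracting the two relations gives $D\leq(1-e^{-|W|T})D$, so $D=0$.

Now fix $f$ with bounded support and let $W\uparrow\R^d$. Almost surely the support holds finitely many nodes, each with finitely many contenders. Thus $F_T(f)\to\Pm(f)$ by bounded convergence. For general $f$, apply the result to $f_n(x)=f(x)1\{|x|\leq n\}$, and use $\Pm(f)\leq\Pm(f_n)$ and $\Psi(\eta_Tf_n)\to\Psi(\eta_Tf)$.
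\end{proof}

\section{Proof of Theorem \ref{main}}
\label{app-main}

Put $\sigma(p)=\min(3p^2,1)/20$. The assumption on $\kappa$ is used only in the next lemma.

\begin{lem}\label{geometry}
Let $\kappa$ be hard-core or positive definite. If $0\leq h\leq\kappa$ and $p=\int h$, then $-\frac12\ip{h}{Jh}\leq\sigma(p)$.
\end{lem}

\begin{proof}
If $\kappa$ is positive definite, then $\hat\kappa-\gamma\hat\kappa^2\geq0$, so $\ip{h}{Jh}\geq0$.

Let $\kappa$ be hard-core. The kernel $\kappa-\gamma a$ is nonnegative on $|w|\leq r$, so
\[
-\ip{h}{Jh}\leq\gamma I,\qquad I=\iint_{|x-y|>r}h(x)h(y)a(x-y)\dd x\dd y.
\]
It suffices to show that $I\leq p^2/3$ and $I\leq1/9$.

Let $X$ be one coordinate of a uniform point in the unit ball. Then $a(w)=\Prob(|X|>|w|/(2r))$, and $|X|$ has density proportional to $(1-t^2)^{(d-1)/2}$ on $[0,1]$. This density is nonincreasing, so $a$ is a convex nonincreasing function of $|w|$. Let $a_1$ be its value at $|w|=r$. For $d=1,2,3$,
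\[
a_1=\frac12,\qquad a_1=\frac23-\frac{\sqrt3}{2\pi}<\frac25,\qquad a_1=\frac5{16}.
\]
Also $a_1$ decreases with $d$, because the ratio of the densities in dimensions $d+1$ and $d$ decreases in $t$.

\emph{The bound $I\leq p^2/3$.} For $d\geq3$ we have $I\leq a_1p^2\leq5p^2/16$. If the exclusion ball can be split into $k$ sets of diameter at most $r$, the Cauchy--Schwarz inequality gives $I\leq a_1(1-1/k)p^2$. Two intervals for $d=1$ give $I\leq p^2/4$, and six sectors for $d=2$ give $I\leq p^2/3$.

\emph{The bound $I\leq1/9$.} Let $A(\tau)$ be the value of $a$ at $|w|=r\tau^{1/d}$, so that $\tau$ is the volume of the ball of radius $|w|$. Since $\int h(x)h(x+w)\dd x\leq a(w)$,
\[
I\leq\int_{|w|>r}a(w)^2\dd w=\int_1^\infty A(\tau)^2\dd\tau.
\]
The function $A$ is continuous, nonincreasing and convex, and it has bounded support. Hence, on $[1,\infty)$, we can write $A(\tau)=a_1\E[(1-(\tau-1)/L)_+]$ for a positive random variable $L$. Then $\int_1^\infty A=a_1\E[L]/2$, and Jensen's inequality gives
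\begin{align}
\label{Asquare}
\int_1^\infty A^2\leq\frac{a_1^2\,\E[L]}{3}=\frac23a_1\int_1^\infty A.
\end{align}

Next, $\int_0^1A$ is the measure of the pairs $(x,y)$ for which the triangle $0,x,y$ has all sides at most $r$. By symmetry, this is three times the measure of those pairs for which $|x|$ is the longest side. If the ball of radius $|x|$ has volume $\tau$, the admissible $y$ fill a volume $a_1\tau$. Thus
\[
\int_0^1A=3\int_0^1a_1\tau\dd\tau=\frac32a_1,
\]
which is the classical formula for the third virial coefficient of hard spheres \cite{Luban1982}. Since $\int_0^\infty A=\int a=1$, inequality (\ref{Asquare}) gives $I\leq\frac23a_1-a_1^2\leq\frac19$.
\end{proof}

\begin{lem}\label{scalar}
Let $Q(y)=\frac{31}{10}y_++\frac16y_-$. For $p\in[0,1]$ and $y\in[-1,1]$,
\[
E(p,y):=e^{p(1+y)+\sigma(p)}-1-p(1+y)(1+\gamma p)\leq p^2Q(y).
\]
\end{lem}

\begin{proof}
The function $E$ is convex in $y$, so it suffices to check $y=0,1,-1$. For $y=0$ we need
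\begin{align}
\label{yzero}
e^{p+\sigma(p)}\leq1+p+\gamma p^2.
\end{align}
Let $p_0=1/\sqrt3$. At $p_0$ the left side lies in $(1.872,1.873)$, and the right side exceeds $1.877$. The function $(e^{p+3p^2/20}-1-p)/p^2$ has nonnegative Taylor coefficients and is therefore increasing. This proves (\ref{yzero}) on $[0,p_0]$. On $[p_0,1]$, the function $1+p+\gamma p^2-e^{p+1/20}$ has second derivative $1.8-e^{p+1/20}<0$. It is positive at $p_0$, and it is positive at $1$ because $e^{1.05}<2.86$. This proves (\ref{yzero}) on $[p_0,1]$.

By (\ref{yzero}), $E(p,1)\leq e^p(1+p+\gamma p^2)-1-2p-2\gamma p^2$. The right side is a power series with nonnegative coefficients that starts at $p^2$. Hence $E(p,1)\leq(2.9e-4.8)p^2\leq3.1p^2$.

Finally, $E(p,-1)\leq e^{3p^2/20}-1\leq(e^{3/20}-1)p^2\leq p^2/6$.
\end{proof}

We now verify (\ref{super}) for $\Psi(g)=\int g+\frac12\ip{g}{Jg}$. This proves the theorem, because
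\[
\Psi(\eta_Tf)=\lambda_c\int f+\Delta(f)-\gamma\Delta_2(f).
\]
Fix $f$ and $\eta$, and define the functions
\[
g=\eta f,\qquad p=Kg,\qquad q=Kp,\qquad u=Jg=p-\gamma q,\qquad \omega=K\big(g(1+u)\big).
\]
We have $p,q\in[0,1]$ and $|u|\leq1$. Expanding the quadratic form gives
\begin{align}
\theta(z):=\theta_g(z)=\omega(z)-\tfrac12\ip{g_z}{Jg_z}.
\end{align}
Here $0\leq g_z\leq\kappa(\cdot-z)$ and $\int g_z=p(z)$. The kernel of $J$ is at most $1$. Together with Lemma~\ref{geometry}, this gives
\begin{align}
\label{thetabounds}
\omega-\tfrac12p^2\leq\theta\leq\omega+\sigma(p).
\end{align}
Since $1-f=(1-g)-(1-\eta)f$, the left side of (\ref{super}) equals
\begin{align}
\label{split}
\Big[\int(1-g)(e^\theta-1)-\int g\Big]+\frac{1-\eta}{\eta}\int g\,(1+u-e^\theta).
\end{align}
We show that both terms are nonpositive.

\emph{Step 1: the second term.} By the symmetry of $K$, $\int g\omega=\int gp(1+u)$. From $e^\theta\geq1+\theta$ and (\ref{thetabounds}),
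\[
\int g(e^\theta-1-u)\geq\int g\Big(p+pu-u-\frac{p^2}{2}\Big)=\int g\Big(\gamma q(1-p)+\frac{p^2}{2}\Big)\geq0.
\]

\emph{Step 2: an identity for the first term.} Again by symmetry,
\[
\int(1-g)\omega+\gamma\int p\omega=\int g(1+u)(1-p+\gamma q)=\int g(1-u^2).
\]
Consequently,
\begin{align}
\label{identity}
\int(1-g)\,\omega\,(1+\gamma p)=\int g-S,\qquad S=\int gu^2+\gamma\int gp\omega.
\end{align}
We have
\[
\int gp\omega=\int gp^2+\iint g(x)g(x')\kappa(x-x')p(x)u(x')\dd x\dd x'.
\]
The inequality $p(x)u(x')\geq-p(x)^2/4-u_-(x')^2$ shows that the double integral is at least $-\frac14\int gp^3-\int gp\,u_-^2$. Since $p\leq1$, $\gamma\leq1$ and $\frac34\gamma=\frac{27}{40}$, we obtain
\begin{align}
\label{slack}
S\geq\int g\Big(u_+^2+(1-p)u_-^2+\frac{27}{40}p^2\Big).
\end{align}

\emph{Step 3: the remainder.} Where $p>0$, write $\omega=p(1+y)$ with $y=K(gu)/p$. This $y$ is a weighted average of values of $u$. Hence $|y|\leq1$, and $pQ(y)\leq K(gQ(u))$ by Jensen's inequality. By (\ref{thetabounds}) and Lemma~\ref{scalar},
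\[
e^\theta-1-\omega(1+\gamma p)\leq p\,K\big(gQ(u)\big).
\]
Where $p=0$, both sides vanish. Multiply by $1-g$ and integrate. The function $K((1-g)p)$ is at most $Kp=q$ and at most $K(1-g)=1-p$. Using (\ref{identity}), we find that the first term in (\ref{split}) is at most
\[
\int g\,Q(u)\min(q,1-p)-S.
\]
By (\ref{slack}), it remains to prove the pointwise inequality
\begin{align}
\label{pointwise}
Q(u)\min(q,1-p)\leq u_+^2+(1-p)u_-^2+\frac{27}{40}p^2.
\end{align}

\emph{Step 4: proof of (\ref{pointwise}).} Suppose that $u\geq0$. Bound the minimum by $q=(p-u)/\gamma$. The right side minus the left side is then at least
\[
\frac{40}{9}u^2-\frac{31}{9}up+\frac{27}{40}p^2.
\]
This quadratic form is nonnegative, since its discriminant is $961/81-12<0$.

Suppose that $u=-b<0$. Then $q=(p+b)/\gamma\geq p$, so $\max(q,1-p)\geq1/2$ and $\min(q,1-p)\leq2q(1-p)$. The left side of (\ref{pointwise}) is at most
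\[
\frac{10}{27}(1-p)\,b(p+b)\leq\frac{5}{27}(1-p)(3b^2+p^2)\leq(1-p)b^2+\frac{27}{40}p^2.
\]
Thus (\ref{super}) holds, and Lemma~\ref{complemma} completes the proof.\hfill$\square$

\section{Proof of Proposition \ref{limits}}
\label{app-limits}

The reachable and the unreachable nodes form independent PPPs. Call a reachable node \emph{free} if it contends with no earlier unreachable node. If there is no free node, a miss occurs. Given the unreachable nodes, the number of free nodes is Poisson with some mean $\Lambda$. By Jensen's inequality, $\Pm(f)\geq\E[e^{-\Lambda}]\geq e^{-\E[\Lambda]}$. Moreover,
\[
\E[\Lambda]=\int f(x)\int_0^Te^{-t(1-Kf(x))}\dd t\dd x\leq\eta_T\int f+(T-\eta_T)\ip{f}{Kf},
\]
where we used $e^{-t(1-s)}\leq(1-s)e^{-t}+s$ for $s\in[0,1]$. Hence $\Gamma(f)\leq2(T-\eta_T)\Delta(f)/\eta_T^2$. The first claim follows from
\[
2(T-\eta_T)-\eta_T^2=2\int_0^T\eta_t^2\dd t\leq2T\eta_T^2.
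\]

For the second claim, take $\Psi(g)=(\log2)\int g$. Since $0\leq2^s-1\leq s$ on $[0,1]$, the left side of (\ref{super}) is at most
\[
(1-\eta)\int f+\int\big(2^{\eta Kf}-1\big)-\int f\leq0.
\]
Now apply Lemma~\ref{complemma}.\hfill$\square$

\section{Proof of Theorem \ref{convex}}
\label{app-convex}

By Theorem~\ref{main} and Prop.~\ref{limits}, it suffices to show that $\Delta_2(f)\leq\Delta(f)$.

Let $C(w)=\int f(x)f(x+w)\dd x$, and fix a unit vector $\xi$. We claim that $C(t\xi)$ is nonincreasing in $t\geq0$. For $d=1$ this is the known unimodality of a symmetrized unimodal law \cite{Hodges1954}. With $L_s=\{f>s\}$,
\[
C(t\xi)=\int_0^1\!\!\int_0^1\big|\{x\in L_s:x+t\xi\in L_{s'}\}\big|\dd s\dd s'.
\]
If $L_s\subset L_{s'}$, then the convexity of $L_{s'}$ implies that the set in the integrand shrinks as $t$ grows. Otherwise $L_{s'}\subset L_s$, and the same argument applies to its translate $\{y\in L_{s'}:y-t\xi\in L_s\}$. This proves the claim.

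The function $\kappa-a$ is radial and has integral zero. It is nonnegative on $|w|\leq r$ and nonpositive elsewhere. Therefore
\[
\int_0^\infty C(t\xi)(\kappa-a)(t\xi)\,t^{d-1}\dd t=\int_0^\infty\big(C(t\xi)-C(r\xi)\big)(\kappa-a)(t\xi)\,t^{d-1}\dd t\geq0.
\]
Integration over $\xi$ gives $\Delta(f)-\Delta_2(f)=\frac12\lambda_c^2\int C(\kappa-a)\geq0$.\hfill$\square$

\section{Proof of Theorem \ref{arbitrary}}
\label{app-arbitrary}

\emph{Part (i).} Here $r=1/2$. Take $\Psi(g)=\int g$, so that $\theta_g=Kg$. With $g=\eta f$, the left side of (\ref{super}) equals
\[
\int\big[(1-g)e^{Kg}-1\big]-(1-\eta)\int f\,(e^{Kg}-1).
\]
It suffices to show that the first integral is nonpositive. Let
\[
\ell(z)=2\int_{z-1/2}^zg,\qquad \tilde\ell(z)=2\int_z^{z+1/2}g.
\]
Then $Kg=(\ell+\tilde\ell)/2$, so $e^{Kg}\leq(e^\ell+e^{\tilde\ell})/2$. Further,
\[
e^{\ell(z)}-1=2\int_{z-1/2}^zg(x)\exp\Big(2\int_{z-1/2}^xg\Big)\dd x\leq2\int_{z-1/2}^zg(x)e^{\ell(x)}\dd x.
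\]
Integration over $z$ gives $\int[(1-g)e^\ell-1]\leq0$. By reflection, the same holds for $\tilde\ell$. Lemma~\ref{complemma} now gives $\Gamma(f)\geq0$.

\emph{Part (ii).} Let $\nu(T)=\E[\min(\tau_1,\tau_2)]$, with $\tau_1,\tau_2$ as in Prop.~\ref{pair}. These variables increase stochastically with $T$. Hence, for $T\geq2$,
\[
\nu(T)\geq\nu(2)=\frac{\int_0^2(e^{-t}-e^{-2})^2\dd t}{(1-e^{-2})^2}>0.39.
\]
By (\ref{rho2}),
\begin{align}
\label{rholower}
\rho^{(2)}(w)\geq\lambda_c^2\big(1+0.39\,a(w)\big),\qquad|w|>r.
\end{align}

For each $d\geq2$, some lattice packing of equal balls covers a fraction larger than $3.6\cdot2^{-d}$ of $\R^d$. For $d=2$, the triangular lattice covers $\pi/\sqrt{12}>0.9$. For $d\geq3$, Ball's theorem \cite{Ball1992} provides a lattice packing that covers at least $2(d-1)\zeta(d)2^{-d}$. A ball of radius $r/2$ has volume $2^{-d}$. After scaling, we therefore have a lattice with $3.6$ points per unit volume and minimum distance strictly larger than $r$.

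Let $x_1,\dots,x_n$ be its points in a cube of side $L$. By the Cauchy--Schwarz inequality, as $L\to\infty$,
\[
\sum_{i,j}a(x_i-x_j)=\int\Big(\sum_i\kappa(z-x_i)\Big)^2\dd z\geq\frac{n^2}{(L+2r)^d}=(3.6+o(1))\,n.
\]
The diagonal terms sum to $n$, and $0.39\cdot2.6>1$. We can thus fix $L$ so that
\[
c:=0.39\sum_{i\neq j}a(x_i-x_j)-n>0.
\]

Let $A$ be the union of the balls of volume $\delta$ centered at the $x_i$, and let $Z$ be the number of points of $\Phi_\kappa$ in $A$. As $\delta\to0$, we have $\E[Z]=n\lambda_c\delta$, and $\E\binom Z3=O(\delta^3)$ because $\Phi_\kappa\subset\Phi$. By (\ref{rholower}) and the continuity of $a$,
\[
\E\binom Z2\geq\frac{\lambda_c^2\delta^2}{2}\big(n^2+c+o(1)\big).
\]
The Bonferroni inequality $\Prob(Z=0)\geq1-\E[Z]+\E\binom Z2-\E\binom Z3$ now gives
\[
\Prob(Z=0)-e^{-n\lambda_c\delta}\geq\frac{\lambda_c^2\delta^2}{2}\big(c+o(1)\big).
\]
Hence $\Gamma(1_A)<0$ for small $\delta$. The restrictions of $\Phi_\kappa$ to sets at mutual distances larger than $2r$ are independent. A union of $k$ translates of $A$ at such distances therefore has gain $k\Gamma(1_A)$, which tends to $-\infty$.\hfill$\square$

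\end{document}
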